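# A Short Regret Analysis of Double Binary Search for the One-Warehouse Multistore System with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bekci, Gümüş, and Miao (2023) introduced the double binary search (DBS) algorithm, which allocates a fixed warehouse stock to $N$ stores over $T$ periods while learning from censored demand. Their main theorem bounds its regret by $\tilde O(N\sqrt T)$ when demand is bounded, its density is bounded above and below, and the optimal dual variable is at most the smallest underage cost. We give a short, self-contained proof for the same algorithm and the same conditions on its polylogarithmic tuning parameters. The proof reduces regret to one tracking error and bounds that error deterministically on one event. The published statement needs two qualifications, and we show by counterexample that neither can be dropped. If the dual variable equals the smallest underage cost, an explicit term, possibly linear in $T$, must be added. If the search starts below the support of demand, we require the dual variable to be strictly below that cost, and the constant depends on the gap.

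**Keywords:** inventory control • demand learning • one-warehouse multistore system • censoring • regret analysis

## 1. Introduction

A retailer of seasonal goods often buys once, holds the purchase in a central warehouse, and sends it to stores as the season unfolds. For a new product, demand must be inferred from sales, which reveal nothing about the customers who found an empty shelf. The retailer therefore has to learn both how much each store should hold and how much a unit of warehouse stock is worth.

Bekci et al. (2023), henceforth BGM, study this one-warehouse multistore (OWMS) problem. Their DBS algorithm learns the value of warehouse stock by an outer binary search and the store levels by inner binary searches. Their proof splits the regret into two parts and splits the second into three sums involving the changing dual variable. It draws on a multipart lemma for the inner loop, with separate estimates for cumulative cost and cumulative shipments, a convergence lemma for the outer loop, and results of Miao et al. (2022). We show that much of this work can be avoided.

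We write $x^+=\max(x,0)$, and $\log$ is the natural logarithm. The notation $\tilde O(\cdot)$ suppresses powers of $\log(NT)$.

The paper makes three contributions.

1. **One error term.** We bound regret through the total distance between the stores' inventory levels and their optimal base-stock levels. Costs at the changing dual variable and cumulative shipments never need to be estimated.

2. **One event.** We apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to the demand sequence itself, without reference to the algorithm. Both searches are then analyzed deterministically. This inequality is the only result we import.

3. **The scope of the theorem.** We obtain the published rate whenever the optimal dual variable is strictly below the smallest underage cost. If the search starts inside the support of demand, the constant is uniform in the warehouse stock, and we also cover equality, with an explicit extra term. Otherwise the constant depends on the gap. Two counterexamples show that the statement is false without these qualifications.

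Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 contains the algorithm, the theorem, and its proof. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Literature Review

Two lines of work bear on this paper.

### 2.1. Inventory Control with Demand Learning

Huh and Rusmevichientong (2009) learn base-stock levels from sales by stochastic gradient descent and control the gap between target and actual inventory. Besbes and Muharremoglu (2013) quantify the effect of censoring in the newsvendor problem. The inner search of DBS comes from Chen et al. (2024). Our analysis of it uses a familiar principle: a point that survives a confidence test for a long time must be nearly optimal (see, e.g., Agarwal et al. 2013).

### 2.2. One-Warehouse Multistore Systems

The model goes back to Clark and Scarf (1960) and, without warehouse replenishment, to Jackson (1988). Marklund and Rosling (2012) and Miao et al. (2022) analyze Lagrangian policies under known demand. The benchmark below, including its lower-bound and gradient properties, is due to the latter paper, and we reprove what we need. Miao et al. (2023) extend the learning problem to several warehouses with a different algorithm based on cutting planes.

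The closest work is BGM, which contains the only earlier analysis of DBS that we know. We keep four of its ideas: comparison with an unlimited warehouse, strong concavity of the dual, depletion of excess stock by positive demand, and summation over geometric cycles. Our Lemma 4 plays the role of their Lemma EC.2. BGM also use the DKW inequality, in their extension to uncensored demand. Our descriptions of their appendix lemmas follow the way their main text invokes them, and our proof does not rely on those lemmas.

## 3. Model Description and Formulations

### 3.1. Model Primitives and Regret

A warehouse holds $W$ units and serves $N$ initially empty stores for $T\ge2$ periods. Demands $D_{i,t}$ are independent, with distribution $F^i$ at store $i$. In period $t$, store $i$ is raised from its inventory $I_{i,t}$ to a level $x_{i,t}\ge I_{i,t}$. It sells $\min(x_{i,t},D_{i,t})$ and carries over $I_{i,t+1}=(x_{i,t}-D_{i,t})^+$. Only sales are observed, and total shipments cannot exceed $W$.

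The unit holding and lost-sales costs are $h_i>0$ and $b_i>0$. Each unit left in the warehouse costs $w$. Following BGM, we charge $wW$ at the outset and let $c_i$ denote the unit shipment cost net of $w$. They treat $c_i$ as nonnegative. We need only $c_i+h_i\ge0$, which rules out profiting by dumping unsalable stock on a store in the last period.

Let $V^\pi$ be the expected cost of policy $\pi$, and let $V^*$ be the optimal expected cost when the distributions are known. The regret is $\mathcal R(\pi)=V^\pi-V^*$. We use the following notation.

| Symbol | Definition |
|---|---|
| $a_i$ | Underage cost $b_i-c_i$ |
| $\bar\lambda,\ \bar a$ | $\min_i a_i,\ \max_i a_i$ |
| $\underline h,\ H$ | $\min_i h_i,\ \max_i(h_i+a_i)$ |
| $s_i(y)$ | Expected sales $\mathbb E\min(y,D_{i,1})=\int_0^y(1-F^i(u))\,du$ |

Shipments to a store equal its sales plus its final inventory. Hence the realized cost of any policy is

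$$
wW+\sum_{i,t}\Big[b_iD_{i,t}+h_i(x_{i,t}-D_{i,t})^+-a_i\min(x_{i,t},D_{i,t})\Big]+\sum_i c_iI_{i,T+1}. \tag{1}
$$

### 3.2. Lagrangian Benchmark

Charging a price $\lambda\ge0$ for each unit sold gives

$$
C_i(y;\lambda)=b_i\mathbb ED_{i,1}+h_iy-(h_i+a_i-\lambda)s_i(y),\qquad
\tilde V^\lambda=(w-\lambda)W+T\sum_i\min_{y\ge0}C_i(y;\lambda).
$$

These are the functions used by BGM. Because $x_{i,t}$ is independent of $D_{i,t}$, the bracket in (1) has expectation $\mathbb E\,C_i(x_{i,t};0)$. Let $\lambda^*$ maximize the concave function $\tilde V^\lambda$ over $\lambda\ge0$.

### 3.3. Technical Assumptions

Both assumptions are those of BGM.

**Assumption 1.** *Each $F^i$ is supported on $[\underline D,\overline D]$, where $0<\underline D<\overline D<\infty$, and has a density between $\underline f>0$ and $\overline f<\infty$ there.*

**Assumption 2.** *$\lambda^*\le\bar\lambda$.*

For $\lambda\in[0,\bar\lambda]$, we have

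$$
C_i'(y;\lambda)=(h_i+a_i-\lambda)\big(F^i(y)-\kappa_i(\lambda)\big),\qquad \kappa_i(\lambda)=\frac{a_i-\lambda}{h_i+a_i-\lambda}. \tag{2}
$$

Thus $C_i(\cdot\,;\lambda)$ is minimized at the point $y_i^*(\lambda)\in[\underline D,\overline D]$ where $F^i=\kappa_i(\lambda)$. Define

$$
G(\lambda)=\sum_i s_i(y_i^*(\lambda))-\frac WT,\qquad m=\min_i\frac{h_i^2}{(h_i+a_i)^3\,\overline f}.
$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold on $[0,\bar\lambda]$.*

*(i) Each $y_i^*(\cdot)$ is Lipschitz with constant $1/(\underline h\,\underline f)$.*

*(ii) $G(\lambda^*)\ge0$ if $\lambda^*>0$, and $G(\lambda^*)\le0$ if $\lambda^*<\bar\lambda$.*

*(iii) $(\lambda^*-\lambda)G(\lambda)\ge mN(\lambda^*-\lambda)^2$.*

**Proof.** We have $h_i/(h_i+a_i)^2\le-\kappa_i'\le1/h_i$, and the difference quotients of $(F^i)^{-1}$ lie in $[1/\overline f,1/\underline f]$. This gives (i). Since $s_i'(y_i^*(\lambda))=1-\kappa_i(\lambda)\ge h_i/(h_i+a_i)$, it also shows that $G$ is continuous and decreases at rate at least $mN$.

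Substituting $y_i^*(\lambda)$ into the minimum that defines $\tilde V^{\lambda^*}$ gives

$$
0\le\tilde V^{\lambda^*}-\tilde V^\lambda\le T(\lambda^*-\lambda)G(\lambda).
$$

Letting $\lambda$ approach $\lambda^*$ from each available side gives (ii). Hence $(\lambda^*-\lambda)G(\lambda^*)\ge0$. Adding $(\lambda^*-\lambda)(G(\lambda)-G(\lambda^*))\ge mN(\lambda^*-\lambda)^2$ gives (iii). ∎

## 4. Analysis of the Algorithm for Censored Demand

### 4.1. The Algorithm and Its Performance

We restate Algorithms 1 and 2 of BGM. Time is divided into cycles $\tau=0,1,\ldots$. Cycle $\tau$ uses a price $\hat\lambda_\tau$ and has nominal length $\nu_\tau=\mathcal C_0\beta^\tau$. Its actual length is an integer in $[\nu_\tau,\nu_\tau+1]$, unless the horizon ends first. The first time the warehouse cannot fill all requests, it ships any part of them, and it ships nothing afterward.

**4.1.1. The Inner Loop.** Each store divides the cycle into phases $l=0,1,\ldots$. It starts with the search interval $[\underline D,\overline D]$ and a target $y^0$. BGM take $y^0=\overline D/2$, and we allow any $y^0\in[0,\overline D]$.

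During a phase with target $y$, the store requests the level $\max(y,I_{i,t})$. After $n$ periods of the phase, it computes

$$
\hat g=(a_i-\hat\lambda_\tau)-(h_i+a_i-\hat\lambda_\tau)\hat F(y),
$$

where $\hat F$ is the empirical distribution of those $n$ demands. Sales determine $\hat F(y)$ almost surely.

The phase ends if $l<\lceil\log_2(\nu_\tau\overline D)\rceil$ and $|\hat g|>\mathcal C_1/\sqrt n$. In that case, $y$ replaces the left endpoint of the interval if $\hat g>0$ and the right endpoint if $\hat g<0$. The next target is the new midpoint. At the end of the cycle, the store reports $\hat d_{i;\tau}$, the average of $\min(y,D_{i,t})$ over its longest phase.

**4.1.2. The Outer Loop.** Initially $[L_0,U_0]=[0,\bar\lambda]$ and $\hat\lambda_0=0$. After cycle $\tau$, let $v_\tau=\sum_i\hat d_{i;\tau}-W/T$ and $r_\tau=\mathcal C_2N/\sqrt{\nu_\tau}$, and set

$$
[L_{\tau+1},U_{\tau+1}]=
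\begin{cases}
[\hat\lambda_\tau,U_\tau] & \text{if } v_\tau\ge r_\tau,\\
[L_\tau,\hat\lambda_\tau] & \text{if } v_\tau\le-r_\tau,\\
\big[\hat\lambda_\tau-\mathcal C_3/\sqrt{\nu_\tau},\ \hat\lambda_\tau+\mathcal C_3/\sqrt{\nu_\tau}\big]\cap[0,\bar\lambda] & \text{otherwise.}
\end{cases}
$$

The next price $\hat\lambda_{\tau+1}$ is the midpoint of this interval.

With $J=\lceil\log_2(T\overline D)\rceil$, the tuning conditions of BGM are $\beta\in(1,4]$ and

$$
\begin{aligned}
\mathcal C_0&\ge\max(4/\beta^2,\,2J), &\qquad \mathcal C_1&\ge H\sqrt{\tfrac32\log T},\\
\mathcal C_2&\ge\Big(\overline D+\frac{\mathcal C_1}{\underline h\,\underline f}\Big)\sqrt{2J\log(NT)}, & \mathcal C_3&\ge\max\big(\bar\lambda\sqrt{\mathcal C_0},\,2\mathcal C_2/m\big).
\end{aligned}\tag{3}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run DBS with $\beta\in(1,4]$ and parameters satisfying (3). Suppose that $\lambda^*<\bar\lambda$ or $y^0\ge\underline D$. Then*

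$$
\mathcal R(\pi^{\rm DBS})\le O\Big(\big(\sqrt{\mathcal C_0}+\mathcal C_1\sqrt{\log T}+\mathcal C_3\big)N\sqrt T\Big)+(\bar a-\lambda^*)\,T\,G(\lambda^*)^+ . \tag{4}
$$

*The last term is zero if $\lambda^*<\bar\lambda$, if all $a_i$ are equal, or if $G(\lambda^*)\le0$. In each of these cases, for parameters that are polylogarithmic in $NT$,*

$$
\mathcal R(\pi^{\rm DBS})\le\tilde O(N\sqrt T).
$$

*The constant in (4) depends only on $\beta,\underline D,\overline D,\underline f,\underline h,H$, and $\max_i|c_i|$, and, when $y^0<\underline D$, also on $\bar\lambda-\lambda^*$.*

The smallest parameters allowed by (3) make the first term $O(N\sqrt T\log T\sqrt{\log(NT)})$. BGM use the inequality $G(\lambda^*)\le0$ in their display (6). It can fail for the levels that DBS searches for when $\lambda^*=\bar\lambda$, which explains the second term.

### 4.2. Proof of Theorem 1

Run DBS on the same demands in a hypothetical system that fills every request, keeping $W$ in the formula for $v_\tau$. From now on, $x_{i,t}$, the cycles, and the phases refer to this system. All its targets and levels lie in $[0,\overline D]$. Define the tracking error

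$$
\Phi=\mathbb E\sum_{i,t}|x_{i,t}-y_i^*(\lambda^*)|.
$$

#### 4.2.1. Bound of the Regret by $\Phi$

**Lemma 2.** $\mathcal R(\pi^{\rm DBS})\le2H\Phi+O(N\sqrt T)+(\bar a-\lambda^*)TG(\lambda^*)^+$.

**Proof.** Every feasible policy sells at most $W$ units. Add $\lambda^*(\text{total sales}-W)\le0$ to (1) and take expectations. If all $c_i\ge0$, this gives $V^*\ge\tilde V^{\lambda^*}$. In general, the last-period term $C_i(x;\lambda^*)+c_i\mathbb E(x-D_{i,T})^+$ has slope $h_i+c_i\ge0$ beyond $\overline D$, so it is at least $\min_yC_i(y;\lambda^*)-|c_i|\overline D$. Using Lemma 1(ii), we obtain

$$
V^*\ge\tilde V^{\lambda^*}-O(N)=wW+T\sum_iC_i(y_i^*(\lambda^*);0)+\lambda^*TG(\lambda^*)^+-O(N). \tag{5}
$$

Let $Q$ and $Q'$ be total sales in the hypothetical and real systems. The systems agree until the warehouse first fails to fill the requests, and real levels are no higher from then on. If such a failure occurs, past sales plus the requested levels exceed $W$, so $Q'\ge W-N\overline D$. Otherwise $Q'=Q$. In both cases, $Q-Q'\le(Q-W)^++N\overline D$.

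The real system pays no more holding cost than the hypothetical one, so (1) gives

$$
V^{\rm DBS}\le wW+\sum_{i,t}\mathbb E\,C_i(x_{i,t};0)+\bar a\,\mathbb E(Q-W)^++O(N). \tag{6}
$$

The sum $Q^*=\sum_{i,t}\min(y_i^*(\lambda^*),D_{i,t})$ has mean $W+TG(\lambda^*)$ and standard deviation at most $N\overline D\sqrt T$. Also, $\mathbb E|Q-Q^*|\le\Phi$. Hence

$$
\mathbb E(Q-W)^+\le\Phi+N\overline D\sqrt T+TG(\lambda^*)^+.
$$

Subtract (5) from (6), and use that $C_i(\cdot\,;0)$ is $H$-Lipschitz and $\bar a\le H$. ∎

It remains to bound $\Phi$ by the first term of (4). Set

$$
\gamma=\begin{cases}1/(\underline h\,\underline f)&\text{if }y^0\ge\underline D,\\ \max\{1/(\underline h\,\underline f),\ 2\overline D/(\bar\lambda-\lambda^*)\}&\text{otherwise,}\end{cases}
\qquad A=\Big(3\gamma+\frac{\overline D}{H}\Big)\mathcal C_1+2.
$$

The trivial bound $\Phi\le NT\overline D$ suffices if $T<\mathcal C_0$ or if $T$ is below a fixed constant. Because $A=O(\mathcal C_1)$, the factor $\sqrt{\log(NT)}$ in (3) eventually exceeds $\underline h\,\underline f A/\mathcal C_1$. We may therefore assume

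$$
1\le\mathcal C_0\le T,\qquad J\ge3,\qquad \mathcal C_1\ge H,\qquad A\sqrt{2J}+\overline D\le\mathcal C_2. \tag{7}
$$

A completed cycle has $\nu_\tau\le T$, so every cycle that starts has $\nu_\tau\le4T$. Each cycle thus has at most $2\nu_\tau$ periods and at most $J+3\le2J$ phases per store.

#### 4.2.2. The Good Event

The DKW inequality (Massart 1990) states that the empirical distribution $\hat F$ of $n$ independent draws from $F$ satisfies $\mathbb P(\sup|\hat F-F|>\epsilon)\le2e^{-2n\epsilon^2}$ for all $\epsilon>0$.

Call store $i$ *regular* if, for every $n$ and every block of $n$ consecutive periods, the empirical distribution of its demands in that block satisfies

$$
\sup_y|\hat F(y)-F^i(y)|\le\frac{\mathcal C_1}{H\sqrt n}. \tag{8}
$$

There are at most $T^2$ blocks, and each fails with probability at most $2T^{-3}$. A store is therefore irregular with probability at most $2/T$. Let $\mathcal E$ be the event that at most $N/\sqrt T$ stores are irregular. By Markov's inequality,

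$$
\mathbb P(\mathcal E^c)\le2/\sqrt T. \tag{9}
$$

Since (8) covers all blocks and all $y$, it applies to adaptively chosen phases and targets. Tolerating a few irregular stores avoids any restriction on $N$ relative to $T$.

#### 4.2.3. Bound for the Inner Loop

**Lemma 3.** *Let store $i$ be regular and $\lambda=\hat\lambda_\tau\le(\lambda^*+\bar\lambda)/2$. If a phase of cycle $\tau$ has target $y$ and lasts $n$ periods, then*

$$
|y-y_i^*(\lambda)|\le\frac A{\sqrt n},\qquad
\Big|\frac1n\sum_{t\in\text{phase}}\min(y,D_{i,t})-s_i(y_i^*(\lambda))\Big|\le\frac A{\sqrt n}.
$$

**Proof.** By (2) and (8), after $k$ periods of a phase we have $|\hat g+C_i'(y;\lambda)|\le\mathcal C_1/\sqrt k$. Every cut is therefore made on the correct side, and the search interval always contains $y_i^*(\lambda)$. In particular, the target in phase $l$ is within $2^{-l}\overline D$ of $y_i^*(\lambda)$. We claim that

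$$
|y-y_i^*(\lambda)|\le2/n\qquad\text{or}\qquad|C_i'(y;\lambda)|\le3\mathcal C_1/\sqrt n. \tag{10}
$$

If $l\ge\lceil\log_2(\nu_\tau\overline D)\rceil$, the distance is at most $1/\nu_\tau\le2/n$. If $n=1$, then $|C_i'|\le H\le\mathcal C_1$. Otherwise the phase survived its test after $n-1$ periods, so $|C_i'|\le2\mathcal C_1/\sqrt{n-1}\le3\mathcal C_1/\sqrt n$. This proves (10), for any $\lambda\in[0,\bar\lambda]$.

Next, $|y-y_i^*(\lambda)|\le\gamma|C_i'(y;\lambda)|$. For $y\ge\underline D$, this follows from (2) and the lower bound on the density. A target $y<\underline D$ can occur only if $y^0<\underline D$, and then $|C_i'(y;\lambda)|=a_i-\lambda\ge(\bar\lambda-\lambda^*)/2\ge\overline D/\gamma$. Thus (10) gives

$$
|y-y_i^*(\lambda)|\le(3\gamma\mathcal C_1+2)/\sqrt n.
$$

Finally, the phase average of $\min(y,D_{i,t})$ equals $\int_0^y(1-\hat F)$. By (8), it is within $\overline D\mathcal C_1/(H\sqrt n)$ of $s_i(y)$. The second claim follows because $s_i$ is 1-Lipschitz. ∎

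#### 4.2.4. Bound for the Outer Loop

**Lemma 4.** *In every cycle, $U_\tau-L_\tau\le4\mathcal C_3/\sqrt{\nu_\tau}$. On $\mathcal E$, we also have $\lambda^*\in[L_\tau,U_\tau]$.*

**Proof.** For $\tau=0,1$, the width is at most $\bar\lambda\le\mathcal C_3/\sqrt{\mathcal C_0}\le2\mathcal C_3/\sqrt{\nu_\tau}$. For $\tau\ge1$, the update either halves the interval or replaces it by one of width at most $2\mathcal C_3/\sqrt{\nu_\tau}$. By induction and $\beta\le4$, the new width is at most $2\mathcal C_3/\sqrt{\nu_\tau}\le4\mathcal C_3/\sqrt{\nu_{\tau+1}}$.

Containment holds for $\tau=0$ by Assumption 2. Suppose that it holds for a completed cycle $\tau$. Since $\hat\lambda_\tau$ is zero or the midpoint, $\hat\lambda_\tau\le(\lambda^*+\bar\lambda)/2$, and Lemma 3 applies. Each store's longest phase has at least $\nu_\tau/(2J)$ periods, and each irregular store contributes an error of at most $\overline D$. On $\mathcal E$, (7) and $\nu_\tau\le T$ therefore give

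$$
|v_\tau-G(\hat\lambda_\tau)|\le NA\sqrt{2J/\nu_\tau}+N\overline D/\sqrt T\le r_\tau.
$$

Now apply Lemma 1(iii) to each case of the update.

- If $v_\tau\ge r_\tau$, then $G(\hat\lambda_\tau)\ge0$, so $\lambda^*\ge\hat\lambda_\tau$.
- If $v_\tau\le-r_\tau$, then $G(\hat\lambda_\tau)\le0$, so $\lambda^*\le\hat\lambda_\tau$.
- Otherwise $|G(\hat\lambda_\tau)|\le2r_\tau$, so $|\lambda^*-\hat\lambda_\tau|\le2r_\tau/(mN)\le\mathcal C_3/\sqrt{\nu_\tau}$.

In each case, the new interval contains $\lambda^*$. ∎

#### 4.2.5. Bound of $\Phi$

Within a phase, any excess of the inventory level over the target falls by at least $\underline D$ per period until it disappears. Its sum over the phase is at most $B=\overline D\lceil\overline D/\underline D\rceil$.

On $\mathcal E$, consider a regular store and a phase of $n$ periods in cycle $\tau$. Compare the level with the target, the target with $y_i^*(\hat\lambda_\tau)$, and that point with $y_i^*(\lambda^*)$. Lemmas 3, 4, and 1(i) give

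$$
\sum_{t\in\text{phase}}|x_{i,t}-y_i^*(\lambda^*)|\le(A+B)\sqrt n+\frac{4\gamma\mathcal C_3\,n}{\sqrt{\nu_\tau}}.
$$

The cycle has at most $2J$ phases and $2\nu_\tau$ periods. By the Cauchy–Schwarz inequality, it contributes at most

$$
\big(2(A+B)\sqrt J+8\gamma\mathcal C_3\big)\sqrt{\nu_\tau}.
$$

Moreover, $\sum_\tau\sqrt{\nu_\tau}\le2\sqrt T/(1-\beta^{-1/2})$.

On $\mathcal E$, the irregular stores together contribute at most $N\overline D\sqrt T$. By (9), the event $\mathcal E^c$ contributes at most $2N\overline D\sqrt T$ in expectation. Therefore

$$
\Phi=O\big((\mathcal C_1\sqrt{\log T}+\mathcal C_3)N\sqrt T\big),
$$

and Lemma 2 yields (4).

If $\lambda^*<\bar\lambda$, the last term of (4) vanishes by Lemma 1(ii). If $\lambda^*=\bar\lambda$ and all $a_i$ are equal, it vanishes because $\bar a=\lambda^*$. This completes the proof of Theorem 1. ∎

## 5. Necessity of the Qualifications

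This section is not needed for the proof of Theorem 1. Both examples use the published starting point $y^0=\overline D/2$ and have $c_i=w=0$ and $h_i=1$. By (1), a policy's *saving* relative to shipping nothing is $\sum_ib_i\cdot(\text{sales at store }i)$ minus its holding cost.

### 5.1. Equality in Assumption 2

When $\lambda^*=\bar\lambda$, it may be best to give a store less than its minimum demand. DBS never does so if it starts inside the support.

**Proposition 1.** *Let $N=2$, $b_1=1$, $b_2=2$, and $W=7T/5$, with demand uniform on $[1,2]$. Assumptions 1 and 2 hold, but $\mathcal R(\pi^{\rm DBS})\ge T/15-2/3$ for all tuning parameters.*

**Proof.** We have $y_2^*(1)=3/2$ and $s_2(3/2)=11/8$. Optimal expected sales at store 1 tend to one as $\lambda\uparrow1$ and are zero for $\lambda>1$. The one-sided slopes of $\tilde V^\lambda/T$ at $\lambda=1$ are thus $39/40$ and $-1/40$. Hence $\lambda^*=1=\bar\lambda$.

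Let $Q_i$ be total sales at store $i$ under DBS. While requests are filled, store 1 sells at least one unit per period and store 2 at most two. Afterward, store 2 sells at most two units in total. So $Q_2\le2Q_1+2$, and the saving is at most

$$
Q_1+2Q_2=\tfrac53(Q_1+Q_2)+\tfrac13(Q_2-2Q_1)\le\tfrac73T+\tfrac23.
$$

Shipping $2/5$ to store 1 and $1$ to store 2 in every period is feasible and saves $12T/5$. ∎

### 5.2. A Starting Point Below the Support

If $\overline D<2\underline D$, the point $\overline D/2$ lies outside the initial search interval. When $\lambda$ is near $\bar\lambda$, the cost derivative there is small, and the search stalls.

**Proposition 2.** *Let $N=1$, $b_1=1$, and $W\in\{2T,2T+1\}$, with demand uniform on $[2,3]$. Assumptions 1 and 2 hold, and the last term of (4) is zero. For $\beta\in(1,4]$ and polylogarithmic parameters satisfying (3),*

$$
\mathcal R(\pi^{\rm DBS})\ge\theta T/20-\tilde O(\sqrt T),\qquad\text{where }\theta=\big(\mathcal C_1/(4\mathcal C_3)\big)^2.
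$$

**Proof.** Here $\bar\lambda=\bar a=1$, $m=1/8$, and $\mathcal C_3\ge16\mathcal C_2$. The dual decreases for $\lambda>1$, and $G(1)=2-W/T$. Hence $\lambda^*=1$ if $W=2T$, and $\lambda^*<1$ if $W=2T+1$.

Take $T$ large, work in the hypothetical system, and assume that the store is regular. The opposite event contributes $O(1)$ to expected sales. Write $\epsilon_\tau=1-\hat\lambda_\tau$. The slope bounds in the proof of Lemma 1 give

$$
\epsilon_\tau/8-1/T\le G(\hat\lambda_\tau)\le\epsilon_\tau. \tag{11}
$$

We show by induction that $U_\tau=1$ and $\epsilon_\tau\ge\min(1/2,r_\tau/6)$. This holds at $\tau=0$. Suppose that it holds in a completed cycle. We first check that $|v_\tau-G(\hat\lambda_\tau)|\le r_\tau/2$.

If $r_\tau\ge3$, this is immediate because all targets lie in $[3/2,3]$. Otherwise $\epsilon_\tau\ge r_\tau/6$, and by (3) the longest phase has $\mathcal C_1/\sqrt n\le r_\tau/\sqrt{\log T}$. A target below 2 has $|C_1'|=\epsilon_\tau>3\mathcal C_1/\sqrt n$, which rules out the second alternative in (10). On either side of 2, (10) therefore gives $|y-y_1^*(\hat\lambda_\tau)|\le(3\mathcal C_1+2)/\sqrt n$. Together with (8), this bounds the error in $v_\tau$ by $O(\mathcal C_1/\sqrt n)\le r_\tau/2$.

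By (11), the case $v_\tau\le-r_\tau$ is now impossible. If $v_\tau\ge r_\tau$, then $U_{\tau+1}=1$ and $\epsilon_{\tau+1}=\epsilon_\tau/2\ge r_\tau/4$. In the remaining case, $\epsilon_\tau\le12r_\tau+8/T\le16r_\tau\le\mathcal C_3/\sqrt{\nu_\tau}$, so $U_{\tau+1}=1$ and $\epsilon_{\tau+1}\ge\min(1/2,8r_\tau)$. This completes the induction.

The width bound in Lemma 4, which uses only the update rule and (3), now gives $\epsilon_\tau\le4\mathcal C_3/\sqrt{\nu_\tau}$. In phase 0 we have $\hat g=\epsilon_\tau$, so each completed cycle spends at least $\theta\nu_\tau$ periods at the target $3/2$. The nominal lengths of completed cycles sum to at least $T/10$, because a cycle lasts at most $2\nu_\tau$ periods and $\beta\le4$.

Carried-over stock never exceeds one, so levels equal targets. For a target $y>2$, (10) gives $y-2\le(3\mathcal C_1+2)/\sqrt n+\epsilon_\tau$. As in Section 4.2.5, these excesses sum to $\tilde O(\sqrt T)$. Total sales, and hence the real saving, are at most $2T-\theta T/20+\tilde O(\sqrt T)$. Shipping two units in every period saves $2T$. ∎

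The case $W=2T$ shows that the hypothesis "$\lambda^*<\bar\lambda$ or $y^0\ge\underline D$" cannot be dropped. The case $W=2T+1$ shows that the constant must depend on $\bar\lambda-\lambda^*$ when $y^0<\underline D$. Starting at $(\underline D+\overline D)/2$ removes both issues.

## 6. Conclusion

The regret bound for DBS follows from three facts. Regret is controlled by the distance to the optimal base-stock levels. A target that lasts $n$ periods is within $\tilde O(n^{-1/2})$ of the optimal level for the current price. The outer interval shrinks at the same rate in the cycle length and keeps the optimal price. One application of the DKW inequality supports the last two facts.

The published statement fails only when the optimal price is at or near the smallest underage cost. Equality with unequal underage costs can require rationing a store below its minimum demand, so attaining the same rate there calls for a change to the algorithm.

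## References

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23(1):213–240.

Bekci RY, Gümüş M, Miao S (2023) Inventory control and learning for one-warehouse multistore system with censored demand. *Oper. Res.* 71(6):2092–2110.

Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59(6):1407–1424.

Chen B, Wang Y, Zhou Y (2024) Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Sci.*, https://doi.org/10.1287/mnsc.2023.4859.

Clark AJ, Scarf H (1960) Optimal policies for a multi-echelon inventory problem. *Management Sci.* 6(4):475–490.

Huh WT, Rusmevichientong P (2009) A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* 34(1):103–123.

Jackson PL (1988) Stock allocation in a two-echelon distribution system or "what to do until your ship comes in." *Management Sci.* 34(7):880–895.

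Marklund J, Rosling K (2012) Lower bounds and heuristics for supply chain stock allocation. *Oper. Res.* 60(1):92–105.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18(3):1269–1283.

Miao S, Jasin S, Chao X (2022) Asymptotically optimal Lagrangian policies for multi-warehouse, multi-store systems with lost sales. *Oper. Res.* 70(1):141–159.

Miao S, Wang Y, Zhao R (2023) Dynamic learning policy for multi-warehouse multi-store systems with censored demands. Preprint, https://doi.org/10.2139/ssrn.4617620.
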